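# Why Binary and Ternary Quantization Can Enhance Feature Discrimination: A Proof by Standardization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization discards information, yet it can make two classes look better separated. Lu, Chen and Li (2025) established this for standardized Gaussian classes, giving conditions under which binary and ternary quantization raise the ratio of inter-class to intra-class squared distance. We derive both of their theorems from one observation: the discrimination of standardized data depends only on the class mean, whatever the distributions. It therefore suffices to standardize the data again after quantization and see whether the class mean has grown. Each of their conditions becomes this comparison upon squaring. The same observation shows that enhancing thresholds exist, and that ternary quantization outperforms binary quantization in discrimination at every positive threshold.

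## 1 Introduction

Quantization replaces a real-valued feature by one of a few symbols. Its quality is traditionally measured by reconstruction error (Gray and Neuhoff, 1998), and by that measure two or three symbols are a poor substitute for the original feature. Classification, however, depends on how well the classes are separated, and very coarse quantization sometimes improves its accuracy (Lu et al., 2023).

Lu, Chen and Li (2025) explained this through feature discrimination, a variant of the criterion of Fisher (1936). Their main results are two conditions on the threshold, one binary and one ternary, under which quantization increases discrimination. Their proofs are elementary but computational. For each quantizer they expand the pairwise expectations, express the discrimination as a rational function of two probabilities, and cross-multiply against the original discrimination. They then compute the discriminant and both roots of the resulting quadratic, and exclude one root. We know of no other proof.

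In this paper, we avoid these computations by reusing the normalization already present in the data model. Standardization leaves discrimination unchanged, and *any* standardized pair with class means $\pm m$ has discrimination $(1+m^2)/(2-2m^2)$. This is the only ratio we evaluate. From each quantizer we need just the gap between the class means and the variance of the whole dataset. Both can be read off directly, since a sign has square one and the ternary dataset has mean zero.

The ingredients have a long history. The number $m$ is the point-biserial correlation between feature and label (see Tate, 1954). Our lemma is a form of the classical equivalence between the between-to-within and between-to-total variance ratios, which Otsu (1979) used to simplify threshold selection for images. Our contribution is its application to the two theorems. In related work, Ulrich and Wirtz (2004) studied the correlation between a binary label and a thresholded normal variable, and Zarka et al. (2021) studied the effect of rectifiers and soft-thresholding on Fisher ratios. No result from these works is assumed below.

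## 2 Problem Formulation

This section recalls the setting of Lu, Chen and Li (2025), which concerns a single coordinate of a feature vector.

### 2.1 Quantization functions

The binary and ternary quantizers are

$$
f_b(x;\tau)=\mathbf 1\{x>\tau\}\quad(\tau\in\mathbb R),\qquad
f_t(x;\tau)=\mathbf 1\{x>\tau\}-\mathbf 1\{x<-\tau\}\quad(\tau\ge 0).
$$

### 2.2 Data distributions

The *mixture* of two classes $U$ and $V$ draws from each with probability $1/2$. The pair is *standardized* if its mixture has mean zero and variance one, that is,

$$
E[U]+E[V]=0,\qquad E[U^2]+E[V^2]=2.
$$

A pair is standardized by subtracting the mixture mean from both classes and dividing by the mixture standard deviation. For Gaussian classes with a common variance and distinct means, this gives the following model.

**Property 1 (Standardized Gaussian classes).** The original data are $X\sim N(\mu,\sigma^2)$ and $Y\sim N(-\mu,\sigma^2)$, with $0<\mu<1$ and $\mu^2+\sigma^2=1$.

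We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

### 2.3 Feature discrimination

**Definition 2 (Discrimination).** Let $U$ and $V$ have finite variances, not both zero. Their discrimination is

$$
D(U,V)=\frac{E[(U_1-V_1)^2]}{E[(U_1-U_2)^2]+E[(V_1-V_2)^2]},\tag{1}
$$

where $U_1,U_2$ are copies of $U$, $V_1,V_2$ are copies of $V$, and all four are independent.

For the original and quantized data we abbreviate

$$
D=D(X,Y),\qquad D_b(\tau)=D\big(f_b(X;\tau),f_b(Y;\tau)\big),\qquad D_t(\tau)=D\big(f_t(X;\tau),f_t(Y;\tau)\big).
$$

### 2.4 Goal

We seek to characterize the thresholds for which $D_b(\tau)>D$ or $D_t(\tau)>D$, without expanding either quantized discrimination.

## 3 Discrimination Analysis

### 3.1 Theoretical results

Everything rests on the following lemma. The proofs are in Appendix A.

**Lemma 3 (Standardizing again).** Let $U,V$ be as in Definition 2. Put $d=(E[U]-E[V])/2$, let $v$ be the variance of their mixture, and let $m=d/\sqrt v$. Then $m^2<1$ and

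$$
D(U,V)=\frac{1+m^2}{2(1-m^2)}.\tag{2}
$$

In particular, $D(U,V)>D$ if and only if $d^2>\mu^2v$.

The next two theorems are those of Lu, Chen and Li (2025). They state the "if" directions, and the converses are implicit in their proofs.

**Theorem 4 (Binary quantization).** Under Property 1, let $\tau\in\mathbb R$, $\alpha=\Phi\big(\frac{\tau-\mu}{\sigma}\big)$ and $\beta=\Phi\big(\frac{\tau+\mu}{\sigma}\big)$. Then $D_b(\tau)>D$ if and only if

$$
\beta-\alpha+\frac{\mu^2(1-2\beta)-\mu\sqrt{\mu^2+4\beta(1-\beta)}}{1+\mu^2}>0.\tag{3}
$$

**Theorem 5 (Ternary quantization).** Under Property 1, let $\tau\ge0$, $\alpha=\Phi\big(\frac{-\tau-\mu}{\sigma}\big)$ and $\beta=\Phi\big(\frac{-\tau+\mu}{\sigma}\big)$. Then $D_t(\tau)>D$ if and only if

$$
\beta-\alpha+\frac{\mu^2-\sqrt{\mu^4+8\mu^2\beta}}{2}>0.\tag{4}
$$

**Remarks:** 1) The proofs show that (3) and (4) make the same assertion, namely that the standardized class mean has grown. With the respective values of $\alpha$ and $\beta$, they are equivalent to

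$$
m_b:=\frac{\beta-\alpha}{\sqrt{1-(1-\alpha-\beta)^2}}>\mu
\qquad\text{and}\qquad
m_t:=\frac{\beta-\alpha}{\sqrt{\alpha+\beta}}>\mu.\tag{5}
$$

The two quadratics in the original proofs are the squared and expanded forms of (5).

2) Normality serves only to supply the values of $\alpha$ and $\beta$. The proof of Theorem 4 applies to any standardized pair with means $\pm\mu$, taking $\alpha=P(X\le\tau)$ and $\beta=P(Y\le\tau)$. The proof of Theorem 5 applies if in addition $Y$ is distributed as $-X$, taking $\alpha=P(X<-\tau)$ and $\beta=P(X>\tau)$. In each case it suffices that $0<\alpha<\beta<1$.

3) The theorems do not say whether their conditions can be met, or which quantizer is better. Lu, Chen and Li examined these questions numerically. Lemma 3 gives the following supplement, which is not needed for the theorems.

**Proposition 6 (Comparison and existence).** Assume Property 1.

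(i) For every $\tau>0$, we have $D_t(\tau)>D_b(\tau)=D_b(-\tau)$. Moreover, $D_t(0)=D_b(0)$.

(ii) There is a constant $\mu_*\in(0,1)$ such that $D_b(0)>D$ if and only if $\mu>\mu_*$.

### 3.2 Numerical validation

As an illustration, take $\mu=0.8$ and $\sigma=0.6$, the main example of Lu, Chen and Li. By (5), quantization enhances discrimination exactly when the standardized mean exceeds $0.8$. Rounded values are as follows.

| $\tau$ | 0 | 0.1 | 0.2 | 0.4 | 0.5 | 0.6 |
|---|---|---|---|---|---|---|
| $m_b$ | 0.818 | 0.813 | 0.798 | 0.745 | 0.707 | 0.665 |
| $m_t$ | 0.818 | 0.835 | 0.842 | 0.826 | 0.805 | 0.776 |

The crossings near $0.2$ and $0.5$ agree with the endpoints they report.

At $\tau=0$, the standardized mean is about $0.758$ for $\mu=0.76$ and about $0.772$ for $\mu=0.77$. This places $\mu_*$ between $0.76$ and $0.77$, in line with their numerical boundary for binary quantization. None of these numerical values is used in a proof.

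## 4 Conclusion

Quantization enhances feature discrimination exactly when it increases the magnitude of the standardized class mean, or equivalently the magnitude of the correlation between feature and label. The binary and ternary conditions of Lu, Chen and Li are two instances of this comparison. Since Lemma 3 makes no assumption about the quantizer, the same test applies to any number of levels and any choice of thresholds.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3

Shifting or rescaling both classes together does not change (1), so standardize them. Their means are then $\pm m$, and their second moments sum to $2$. The numerator of (1) is therefore $2+2m^2$, and the denominator is $2\operatorname{Var}U+2\operatorname{Var}V=4-4m^2>0$. This gives (2), which is strictly increasing in $m^2$. The last assertion follows because $m=\mu$ for the pair $(X,Y)$. ∎

### A.2 Proof of Theorem 4

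Recode the outputs as $\pm1$ by $x\mapsto 2x-1$, which does not change (1). The class means become $1-2\alpha$ and $1-2\beta$. Thus $d=\beta-\alpha$, and the mixture has mean $e=1-\alpha-\beta$ and variance $v=1-e^2$.

Since $1-2\beta=e-d$, condition (3) multiplied by $1+\mu^2$ reads

$$
d+\mu^2e>\mu\sqrt{1+\mu^2-(e-d)^2}.
$$

Call the two sides $L$ and $R$. On squaring, the terms $2\mu^2de$ cancel, leaving

$$
L^2-R^2=(1+\mu^2)(d^2+\mu^2e^2-\mu^2)=(1+\mu^2)(d^2-\mu^2v).
$$

By Lemma 3, $D_b(\tau)>D$ is therefore equivalent to $|L|>R$. This is the same as $L>R$, because $L>-\mu^2\ge -R$ (as $d>0$, $e>-1$ and $|e-d|\le1$). ∎

### A.3 Proof of Theorem 5

The variable $f_t(X;\tau)$ equals $1$ with probability $\beta$ and $-1$ with probability $\alpha$, and $f_t(Y;\tau)$ is distributed as its negative. Thus $d=\beta-\alpha>0$ and $v=\alpha+\beta$.

Condition (4) reads $2d+\mu^2>\sqrt{\mu^4+8\mu^2\beta}$. Both sides are positive, so squaring gives the equivalent inequality

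$$
d^2>\mu^2(2\beta-d)=\mu^2v.
$$

By Lemma 3, this says $D_t(\tau)>D$. ∎

### A.4 Proof of Proposition 6

(i) Take $\alpha,\beta$ as in Theorem 5, and put $p=1-\alpha-\beta=P(|X|\le\tau)$. The corresponding pair in Theorem 4 is $(\alpha,\beta)$ at threshold $-\tau$, and $(1-\beta,1-\alpha)$ at threshold $\tau$. At either threshold, the formulas in (5) give

$$
m_b=\frac{\beta-\alpha}{\sqrt{1-p^2}},\qquad\text{whereas}\qquad m_t=\frac{\beta-\alpha}{\sqrt{1-p}}=\sqrt{1+p}\;m_b .
$$

Since $p>0$ for $\tau>0$ and $p=0$ for $\tau=0$, the claim follows from (2).

(ii) Put $a=\mu/\sigma$, so that $\mu=a/\sqrt{1+a^2}$ increases from $0$ to $1$ as $a$ runs over $(0,\infty)$. At $\tau=0$ we have $m_b=2\Phi(a)-1$. Hence $D_b(0)>D$ exactly when

$$
h(a):=2\Phi(a)-1-\frac{a}{\sqrt{1+a^2}}>0.
$$

The derivative $h'(a)=2\varphi(a)-(1+a^2)^{-3/2}$ has the sign of

$$
\log(2/\pi)-a^2+3\log(1+a^2).
$$

This expression is strictly concave in $a^2$, and it is negative at $a=0$ and for large $a$. It must be positive somewhere, since $h(0)=\lim_{a\to\infty}h(a)=0$. Thus $h$ first decreases from $0$, then increases, and finally decreases to $0$, each time strictly. It therefore has exactly one positive zero $a_*$, and is positive precisely for $a>a_*$. Take $\mu_*=a_*/\sqrt{1+a_*^2}$. ∎
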